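\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of compositional transient stability]{A Short Proof of Compositional Transient Stability\\under Incremental Power Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a fault, the generators of a power system must return to a common speed. Caliskan and Tabuada gave one inequality per generator that guarantees this from every initial state. Their model has constant field currents, a passive linear network, passive linear or constant current loads, and a well-posed interconnection obeying an incremental power balance. We prove their theorem for this model with one scalar estimate and one integration. No matrix has to be tested for definiteness, and no invariance principle is used. After the kinetic energy is rescaled, the same proof works under a weaker inequality.

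The incremental power balance is a hypothesis of our statement, whereas the original paper presents it as a consequence of linearity. It cannot be omitted: we give an explicit example in which the conclusion fails when the components are joined by Kirchhoff's laws alone.
\end{abstract}

\maketitle

\section{Introduction}

The generators of a power system normally turn at one speed and feed sinusoidal currents into the grid. A fault drives them away from this regime, and transient stability asks whether they come back. Since grids are large, a test that can be run on one generator at a time is attractive.

Caliskan and Tabuada \cite{CT} proposed such a test for round rotor generators with constant field current. Their main result, \cite[Theorem 4.3]{CT}, states that an equilibrium of the generators in their network model is globally asymptotically stable if each generator satisfies
\begin{equation}\label{cond}
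(LI_x^*)^2+(LI_y^*)^2<4Dr.
\end{equation}
Here $L$ and $r$ are the stator inductance and resistance, $D$ is the mechanical damping, and $I_x^*,I_y^*$ are the steady state currents in the frame of the rotor.

\subsection{Existing Proofs}

The proof in \cite{CT} uses the shifted Hamiltonian, that is, the energy of the deviation from steady state (see also \cite{JOGC}). It puts each generator in port-Hamiltonian form and expands the state-dependent interconnection matrix about the equilibrium. It then writes the rate of change of the energy with a symmetric $5\times5$ matrix, computes the eigenvalues of that matrix, and applies LaSalle's principle to the network.

The single generator step has since been revisited. Monshizadeh, Monshizadeh, Ortega and van der Schaft \cite{MMOS} derive it from a general matrix criterion for shifted passivity, and \cite{OMMBP} uses a similar matrix test for motors. The most direct treatment we know, and the closest to ours, is by Khodabakhshloo, Ratnam and Petersen \cite{KRP1,KRP2}. They differentiate the energy in current coordinates and reach, for their circuits, our identity \eqref{identity}. They then test a $3\times3$ matrix by its minors or by a Schur complement. These arguments concern one machine and do not replace the network step.

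\subsection{The Incremental Power Balance}

The network model of \cite{CT} contains the equation \cite[(4.1)]{CT}, which says that the interconnection conserves power in the shifted variables. It is presented there as a consequence of linearity. However, each generator is described in its own rotor frame, and the change from that frame to the stationary one depends on the state. This difficulty is known. Jiang \cite{Jiang} discusses it and reports that the published correction \cite{CTc} resorts to direct control of the angles. We have not seen the text of \cite{CTc}.

The theorem therefore has two readings. If the balance is one of the equations of the model, the theorem is true, and we prove it in full. If only Kirchhoff's laws in the stationary frame are imposed, it is false, as Proposition \ref{prop} shows. We make no stability claim for that second model.

\subsection{A Shorter Route}

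We keep the energy function of \cite{CT} and simplify both steps of the argument. For a generator, a single term in the derivative of the energy has to be controlled, and \eqref{cond} says exactly that $2ab\le a^2+b^2$ absorbs it into the losses. For the network, we add these estimates and integrate once. No invariant set has to be examined, and the shifted equations need not be autonomous. The whole argument is in Sections \ref{sec:single} and \ref{sec:multi}, and it quotes no stability theorem.

The tools are classical. The way we split the bilinear term is that of the energy method for viscous flows \cite{Serrin}, and the last step is a standard substitute for Barbalat's lemma (compare \cite{Tao}).

Section \ref{sec:weak} is not needed for the main proof. There we rescale the kinetic energy, as is customary for the Lorenz equations \cite{Sparrow}. This shows that, in the same model, \eqref{cond} can be replaced by the weaker inequality that appears in \cite{CT} as the test for uniqueness of the equilibrium of one generator. We have not seen this observation elsewhere.

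\section{Notations}

The Euclidean norm is $|\cdot|$. A star marks the steady state value of a variable and a hat marks the deviation from it, so that $\hat I=I-I^*$. The steady state speed is $\omega_s$, and $\hat\omega=\omega-\omega_s$. We set
$$
K=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad e=\begin{bmatrix}0\\1\\0\end{bmatrix}.
$$
For $v=(v_x,v_y,v_z)$ we have $v^TKv=0$ and $|Kv|^2=v_x^2+v_y^2$.

A linear system with state $x$, input $u$ and output $y$ is \emph{passive} if there is a positive definite quadratic form $H$ such that
\begin{equation}\label{passive}
\frac{d}{dt}H(x)\le u^Ty
\end{equation}
along all trajectories. A linear port-Hamiltonian system $\dot x=(J-R)Qx+Gu$, $y=G^TQx$, with $J=-J^T$, $R\ge0$ and $Q>0$, is passive with $H=\frac12x^TQx$, because $\dot H=u^Ty-(Qx)^TR(Qx)$. A circuit of resistors, inductors and capacitors is passive with $H$ its stored energy. The state may have dimension zero, as for a resistor.

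\section{Single Generator}

\subsection{Model}

Let $\theta$ be the rotor angle and $\omega=\dot\theta$. The stator currents and terminal voltages in the rotor frame are $I=(I_x,I_y,I_z)=T_\theta I_{abc}$ and $V=T_\theta V_{abc}$. Here $T_\theta$ is the orthogonal Park matrix, which satisfies $dT_\theta/d\theta=KT_\theta$. With constant field current and constant mechanical torque $\tau$, the generator equations \cite[(3.17)--(3.20)]{CT} are
\begin{align}
M\dot\omega&=-D\omega-\phi\,e^TI+\tau,\label{rotor}\\
\mathbb L\dot I&=-rI+\omega(LKI+\phi e)+V.\label{stator}
\end{align}
Here $\mathbb L=\operatorname{diag}(L,L,L_0)$, and the constants $M,D,r,L,L_0$ are positive. In the symbols of \cite{CT}, $L=L_{ss}$, $L_0=L_{ss}-3L_{s0}$ and $\phi=L_mI_f$.

We use the state $\xi=(\omega,I)$. The momentum and fluxes used in \cite{CT} are an injective affine function of $\xi$, so the two choices give the same notion of stability. Let $\xi^*=(\omega_s,I^*)$ be an equilibrium for the constant voltage $V^*$. In particular $\tau=D\omega_s+\phi I_y^*$, which is the torque $\tau_m^*$ of \cite{CT}.

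\subsection{Stability of a Single Generator}\label{sec:single}

Subtract the equilibrium equations from \eqref{rotor} and \eqref{stator}, using $\omega I-\omega_sI^*=\omega\hat I+\hat\omega I^*$:
\begin{align}
M\dot{\hat\omega}&=-D\hat\omega-\phi\,e^T\hat I,\label{erotor}\\
\mathbb L\dot{\hat I}&=-r\hat I+\omega LK\hat I+\hat\omega(LKI^*+\phi e)+\hat V.\label{estator}
\end{align}
Multiply by $\hat\omega$ and $\hat I^T$, respectively, and add. The terms in $\phi$ cancel and $\hat I^TK\hat I=0$. Hence $E=\frac12M\hat\omega^2+\frac12\hat I^T\mathbb L\hat I$ satisfies
\begin{equation}\label{identity}
\dot E=\hat V^T\hat I-\big(D\hat\omega^2+r|\hat I|^2\big)+\hat\omega\,\hat I^T(LKI^*).
\end{equation}
Condition \eqref{cond} says that $|LKI^*|=2\kappa\sqrt{Dr}$ with $0\le\kappa<1$. The last term in \eqref{identity} is then at most
\begin{equation}\label{amgm}
2\kappa\sqrt{Dr}\,|\hat\omega|\,|\hat I|\le\kappa\big(D\hat\omega^2+r|\hat I|^2\big).
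\end{equation}
Taking $c=2(1-\kappa)\min\{D/M,\,r/L,\,r/L_0\}$, we have proved the following.

\begin{theorem}\label{thm:single}
Let $\xi^*$ be an equilibrium of \eqref{rotor}--\eqref{stator} that satisfies \eqref{cond}. There is $c>0$ such that, for every continuous voltage $V(t)$,
\begin{equation}\label{key}
\dot E\le\hat V^T\hat I-cE.
\end{equation}
In particular, $\xi^*$ is globally exponentially stable if the rotor frame voltage is held at $V^*$.
\end{theorem}

\section{Stability Analysis of Multi-Machine Power Systems}

\subsection{Network and Load Models}

Consider $N$ generators, indexed by $i$, together with a transmission network, indexed by $k=0$, and loads, indexed by $k=1,\dots,m$. Component $k$ has state $x_k$ and port variables $u_k,y_k$, and it receives the power $u_k^Ty_k$. Fix a steady state, that is, a solution of the whole system in which generator $i$ stays at $\xi_i^*=(\omega_s,I_i^*)$. The steady state variables of the network and loads may depend on time.

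\begin{assumption}\label{as:comp}
The network is a passive linear system. Each load is a passive linear system or a constant current source.
\end{assumption}

This covers the networks and loads of \cite[Assumptions 4.1 and 4.2]{CT}. We do not need their asymptotic stability or the symmetry of the phases. A current source has no state, and we give it the energy $H_k=0$.

\subsection{Interconnection Model}

The components are coupled as in \cite[(4.1)]{CT}.

\begin{assumption}\label{as:bal}
Every solution satisfies the incremental power balance
\begin{equation}\label{balance}
\sum_{i=1}^N\hat V_i^T\hat I_i+\sum_{k=0}^m\hat u_k^T\hat y_k=0.
\end{equation}
\end{assumption}

\begin{remark}
Suppose that the interconnection confines the variables $(V_i,I_i,u_k,y_k)$ to a linear subspace on which the total power is zero. The subspace may depend on time but not on the state. The hatted variables lie in the same subspace, so \eqref{balance} holds. This is the setting in which linearity does give the balance. Kirchhoff's laws constrain $T_{\theta_i}^TV_i$ and $T_{\theta_i}^TI_i$, so the subspace they define depends on the rotor angles.
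\end{remark}

Let $\hat X$ collect all the $\hat\xi_i$ and $\hat x_k$. We call the system \emph{well posed} if $\hat X$ obeys an ordinary differential equation whose right-hand side is continuous, and is bounded whenever $\hat X$ is bounded. The right-hand side may also depend on time and on the rotor angles. Boundedness is automatic if this dependence is absent or periodic. Well-posedness is implicit in the use of LaSalle's principle in \cite{CT}.

\subsection{Stability of Multi-Machine Power Systems}\label{sec:multi}

Suppose that the system is well posed, that both assumptions hold, and that every generator satisfies \eqref{cond}. Put
$$
\mathcal E=\sum_iE_i,\qquad S=\sum_kH_k(\hat x_k).
$$
The difference of two trajectories of a linear system is a trajectory, so \eqref{passive} gives $\frac{d}{dt}H_k(\hat x_k)\le\hat u_k^T\hat y_k$. For a current source both sides are zero. Add these inequalities to the inequalities \eqref{key} for the generators. The port terms cancel by \eqref{balance}, and integration gives, with $c=\min_ic_i$,
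\begin{equation}\label{total}
\mathcal E(t)+S(t)+c\int_0^t\mathcal E(s)\,ds\le\mathcal E(0)+S(0).
\end{equation}

Since $\mathcal E+S$ is a positive definite quadratic form in $\hat X$, we get $|\hat X(t)|\le C|\hat X(0)|$ with $C$ independent of the solution. By well-posedness, the solution exists for all $t\ge0$ and $\dot{\mathcal E}$ is bounded. By \eqref{total}, $\mathcal E$ is integrable on $[0,\infty)$, and hence so is $\frac{d}{dt}\mathcal E^2=2\mathcal E\dot{\mathcal E}$. Thus $\mathcal E^2$ has a limit, which is zero because $\mathcal E$ is integrable. This proves the theorem of Caliskan and Tabuada.

\begin{theorem}\label{thm:main}
Consider a well-posed power system with $N$ generators \eqref{rotor}--\eqref{stator} that satisfies Assumptions \ref{as:comp} and \ref{as:bal} relative to a given steady state. Suppose that
$$
(L_iI_{x,i}^*)^2+(L_iI_{y,i}^*)^2<4D_ir_i,\qquad i=1,\dots,N.
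$$
Then the equilibrium $(\xi_1^*,\dots,\xi_N^*)$ of the generators is globally asymptotically stable. Precisely, there is a constant $C$ such that every solution exists for all $t\ge0$, satisfies $|\hat X(t)|\le C|\hat X(0)|$, and has $\xi_i(t)\to\xi_i^*$ for every $i$.
\end{theorem}

\begin{remark}
Lossless networks are allowed, as in \cite[Remark 4.4]{CT}. The series compensator of \cite{CT} adds $-R_i\hat I_i$ to the right-hand side of \eqref{estator}, so the same proof gives the relaxed condition with $r_i+R_i$ in place of $r_i$.
\end{remark}

\subsection{A Weaker Condition}\label{sec:weak}

The port term $\hat V^T\hat I$ comes from the stator equation alone, so we may give the rotor equation any weight $\mu>0$. Write
$$
\lambda_x=LI_x^*+\phi,\qquad\lambda_y=LI_y^*,\qquad\Lambda=\sqrt{\lambda_x^2+\lambda_y^2}
$$
for the steady state stator flux and its magnitude. Let $E_\mu=\frac12\mu M\hat\omega^2+\frac12\hat I^T\mathbb L\hat I$. Equations \eqref{erotor} and \eqref{estator} give
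$$
\dot E_\mu=\hat V^T\hat I-\big(\mu D\hat\omega^2+r|\hat I|^2\big)+\hat\omega\,\hat I^Tb_\mu,\qquad b_\mu=(-\lambda_y,\ \lambda_x-\mu\phi,\ 0).
$$
As in \eqref{amgm}, $E_\mu$ satisfies \eqref{key} for some $c>0$ whenever $|b_\mu|^2/\mu<4Dr$. Now
$$
\inf_{\mu>0}\frac{|b_\mu|^2}{\mu}=\inf_{\mu>0}\Big(\frac{\Lambda^2}{\mu}+\mu\phi^2\Big)-2\phi\lambda_x=2|\phi|\Lambda-2\phi\lambda_x.
$$
Since $(LI_x^*)^2+(LI_y^*)^2=\Lambda^2-2\phi\lambda_x+\phi^2$, a suitable $\mu$ exists exactly when
\begin{equation}\label{weak}
(LI_x^*)^2+(LI_y^*)^2-(\Lambda-|\phi|)^2<4Dr.
\end{equation}
Choose such a weight for each generator. Section \ref{sec:multi} then applies unchanged and yields the next result.

\begin{theorem}\label{thm:weak}
With its other hypotheses kept, Theorem \ref{thm:main} remains true if each generator satisfies \eqref{weak} in place of \eqref{cond}. So does Theorem \ref{thm:single}, with a suitable $E_\mu$ in place of $E$.
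\end{theorem}

\begin{remark}
For one generator with $V=V^*$, condition \eqref{weak} is sharp apart from the case of equality. Set the left-hand sides of \eqref{erotor} and \eqref{estator} to zero and eliminate $\hat I$. An equilibrium with speed $\omega\ne\omega_s$ exists exactly when
$$
D(\omega L)^2-\phi\lambda_y(\omega L)+Dr^2+\phi r\lambda_x=0.
$$
The discriminant of this quadratic in $\omega L$ is
$$
\big(|\phi|\Lambda-\phi\lambda_x-2Dr\big)\big(|\phi|\Lambda+\phi\lambda_x+2Dr\big),
$$
which is the left-hand side of the uniqueness test \cite[(3.28)]{CT}. The second factor is positive, so that test is equivalent to \eqref{weak}. If \eqref{weak} is strictly reversed, there are two distinct real roots. At least one gives a second equilibrium, which rules out global attraction.
\end{remark}

\section{An Example}

We now show that Assumption \ref{as:bal} cannot be replaced by Kirchhoff's laws. A generator feeding an impedance can have three equilibria, as an example in \cite[Section 4.3]{KRP1} shows. We adapt that example and place most of the impedance outside the machine, so that \eqref{cond} holds.

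Take one generator with
$$
M=D=1,\qquad r=L=L_0=\tfrac13,\qquad\phi=\sqrt{10},\qquad\tau=6.
$$
Connect each phase through a line to a load. Let the line and the load each be a resistance $\frac13$ in series with an inductance $\frac13$. Both are asymptotically stable linear port-Hamiltonian systems. Kirchhoff's laws give $V_{abc}=-\frac23(I_{abc}+\dot I_{abc})$, that is, $V=-\frac23(I+\dot I-\omega KI)$. Equations \eqref{rotor} and \eqref{stator} become
$$
\dot\omega=6-\omega-\sqrt{10}\,I_y,\qquad\dot I=-I+\omega KI+\sqrt{10}\,\omega e.
$$
The equilibria are given by
$$
I=\frac{\sqrt{10}\,\omega}{1+\omega^2}\,(-\omega,1,0),\qquad\omega+\frac{10\,\omega}{1+\omega^2}=6,
$$
and the second equation has the solutions $\omega=1,2,3$. At these points the left-hand side of \eqref{cond} equals $\frac59$, $\frac89$ and $1$, while $4Dr=\frac43$. All three equilibria pass the test, and none can attract the other two.

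For $N$ generators, take $N$ copies of this circuit and join their load terminals in a chain by further lines of the same kind. When all copies are in the same steady state with equal rotor angles, the added lines carry no current. The three steady states therefore persist, and we obtain the following.

\begin{proposition}\label{prop}
For every $N\ge1$ there is a connected power system, joined by Kirchhoff's laws in the stationary frame, with $N$ generators \eqref{rotor}--\eqref{stator}, an asymptotically stable linear port-Hamiltonian network, and symmetric asymptotically stable linear loads, that has the following property. At some steady state every generator satisfies \eqref{cond}, but the equilibrium of the generators is not globally attractive.
\end{proposition}

\section{Conclusion and Future Work}

Under the incremental power balance, the theorem of \cite{CT} reduces to the identity \eqref{identity}, the scalar estimate \eqref{amgm} and the integral bound \eqref{total}. One free weight in the energy improves the test to \eqref{weak}.

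For generators wired directly to the grid, the balance can fail, and a global test must use more information than \eqref{cond}. Local results that account for the rotor angles, with the help of feedback, are given in \cite{Jiang}. It would be useful to know which feedback laws allow a global argument as short as the one above.

\begin{thebibliography}{99}

\bibitem{CT} S. Y. Caliskan and P. Tabuada, \emph{Compositional transient stability analysis of multimachine power networks}, IEEE Trans. Control Netw. Syst. \textbf{1} (2014), 4--14. Numbering refers to arXiv:1309.5422.

\bibitem{CTc} S. Y. Caliskan and P. Tabuada, \emph{Correction to ``Compositional transient stability analysis of multimachine power networks''}, IEEE Trans. Control Netw. Syst. \textbf{4} (2017), 676--677.

\bibitem{JOGC} B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco and F. Casta\~nos, \emph{Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits}, Systems Control Lett. \textbf{56} (2007), 618--622.

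\bibitem{Jiang} X. Jiang, \emph{Shifted dissipativity and rotor-angle feedback for orbital stability of power networks}, arXiv:2604.25738.

\bibitem{KRP1} M. Khodabakhshloo, E. L. Ratnam and I. R. Petersen, \emph{Equilibrium points and stability of synchronous machine systems}, arXiv:2605.04788.

\bibitem{KRP2} M. Khodabakhshloo, E. L. Ratnam and I. R. Petersen, \emph{Negative imaginary and passivity properties of synchronous machine systems}, arXiv:2605.04796.

\bibitem{MMOS} N. Monshizadeh, P. Monshizadeh, R. Ortega and A. van der Schaft, \emph{Conditions on shifted passivity of port-Hamiltonian systems}, arXiv:1711.09065.

\bibitem{OMMBP} R. Ortega, N. Monshizadeh, P. Monshizadeh, D. Bazylev and A. Pyrkin, \emph{Permanent magnet synchronous motors are globally asymptotically stabilizable with PI current control}, arXiv:1806.01419.

\bibitem{Serrin} J. Serrin, \emph{On the stability of viscous fluid motions}, Arch. Rational Mech. Anal. \textbf{3} (1959), 1--13.

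\bibitem{Sparrow} C. Sparrow, \emph{The Lorenz Equations: Bifurcations, Chaos, and Strange Attractors}, Springer, 1982.

\bibitem{Tao} G. Tao, \emph{A simple alternative to the Barb\u{a}lat lemma}, IEEE Trans. Automat. Control \textbf{42} (1997), 698.

\end{thebibliography}

\end{document}
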